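# Sharp variance bounds for a DC pension plan under a joint VaR-ES constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determined how far a joint Value-at-Risk (VaR) and expected shortfall (ES) constraint can be relied on to stabilize the terminal wealth of a defined contribution (DC) pension plan. We worked in a complete market with a lognormal pricing kernel, with the shortfall measured by its market value and with protection levels that can be met without risk. Under nonincreasing absolute risk aversion, the joint constraint never gives a larger variance than the VaR constraint alone, but it can give a larger variance than the ES constraint alone. For every such utility satisfying mild regularity conditions and every VaR probability $\varepsilon\le 0.01$, we found the exact worst-case ratio. It does not depend on the utility, is about $2.99$ at $\varepsilon=0.01$, and equals $\ln(1/\varepsilon)-\frac54\ln\ln(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. For $0.01<\varepsilon<1/2$, we determined it within a factor of two.

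**Keywords:** DC pension plan; VaR-ES constraint; variance; absolute risk aversion; sharp bound

**Mathematics Subject Classification:** 91B16, 91G10, 60E15

## 1. Introduction

Members of a defined contribution (DC) pension plan bear the investment risk themselves. Models of the accumulation phase therefore often combine expected utility maximization with a restriction on poor outcomes. Boulier et al. [1] used a minimum guarantee, Guan and Liang [2] a Value-at-Risk (VaR) constraint, and Mi et al. [3] a tail VaR constraint.

Basak and Shapiro [4] showed that a VaR constraint deepens the losses in the worst states. They proposed bounding the market value of the losses below a given level instead. Chen et al. [5] combined VaR with portfolio insurance. Dong, Tang and Hua [6] called the bound of [4] an expected shortfall (ES) constraint, as we shall, and solved the DC problem with an ES constraint at a lower level and a VaR constraint at a higher level. From numerical examples, they concluded that the joint constraint makes terminal wealth less volatile than a single constraint does. It is natural to ask how much of this conclusion can be made a theorem.

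Existing comparisons do not answer this question. Alexander and Baptista [7] found that VaR-type constraints can raise the standard deviation in a one-period mean-variance model. Alexander et al. [8] recently studied simultaneous VaR and quantile-based ES requirements, also in one period. Closest to our question, Dybvig and Wang [9] and Beiglböck et al. [10] proved that in a complete market a more risk-averse investor chooses a less dispersed payoff, provided one of the two investors has nonincreasing absolute risk aversion (DARA). Their argument uses a single crossing of the payoffs, whereas a VaR-constrained payoff crosses the unconstrained one twice. We know of no earlier bound on the variance ratio studied here.

We assume that the protection levels can be met without risk. We first show that DARA is exactly the condition under which these constraints never raise the variance above its unconstrained value. Under DARA, adding ES to VaR never raises the variance either. Adding VaR to ES is different: in every market of the model, it raises the variance for suitable constraint parameters. Our main result gives the exact worst case under DARA at confidence levels of 99% and above. It is approached as the market price of risk tends to zero, and it is unbounded as the confidence level tends to one. Thus the comparison with ES in [6] does not extend to all parameters, even up to a constant factor.

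Section two recalls the model. Section three proves the variance comparisons and constructs the extremal examples. Section four evaluates the sharp constant, and section five concludes. The Gaussian inequality behind the upper bound is proved in the appendix.

## 2. The investment problem of the pension fund

We use the market of [6], in which cash, an inflation-linked bond and a stock are traded up to the retirement time $T$. The interest rate is $r$, the market prices of risk are $\lambda_I$ and $\lambda_S$, and the salary can be hedged. The market is complete, with pricing kernel $H(T)=e^{-rT}\xi$, where
$$\xi=e^{-vZ-v^2/2},\qquad v=\sqrt{(\lambda_I^2+\lambda_S^2)T}>0,$$
and $Z$ is standard normal. Let $d\mathbb Q=\xi\,d\mathbb P$. Unless marked otherwise, moments are taken under $\mathbb P$.

Let $\tilde x_0$ be the initial wealth plus the present value of all contributions, and put $x=e^{rT}\tilde x_0$. The static problem (2.17) of [6] is
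$$\begin{cases}\max\limits_{X\ge0}E[U(X)],\\ s.t.\ E_{\mathbb Q}[X]\le x,\quad E_{\mathbb Q}[(L_1-X)^+]\le\delta,\quad \mathbb P(X<L_2)\le\varepsilon.\end{cases}\tag{2.1}$$
Here $\delta\in(0,\infty]$ and $\varepsilon\in(0,1]$ correspond to $e^{rT}\varepsilon_1$ and $\varepsilon_2$ in [6]. We denote the solution by $X_J$. We write $X_E$ for the solution with the ES constraint only ($\varepsilon=1$), $X_V$ for that with the VaR constraint only ($\delta=\infty$), and $X_0$ for that with neither.

The following assumptions are in force unless stated otherwise.

**Assumption 2.1.** *The utility $U$ is $C^2$ on $(0,\infty)$, with $U'>0$, $U''<0$, $U'(0+)=\infty$, $U'(\infty)=0$ and $U(0)=U(0+)$. The function $F(u)=(U')^{-1}(e^{-u})$ satisfies*
$$E\big[F(u+vZ)^2+|U(F(u+vZ))|\big]<\infty\quad\text{for all }u\in\mathbb R,\ v>0.$$

**Assumption 2.2.** $0<L_1<L_2\le x$.

Assumption 2.2 says that the riskless terminal wealth $x$ reaches both levels. We call $U$ *DARA* if $-U''/U'$ is nonincreasing. Since $F'=(-U'/U'')\circ F$, this means that $F$ is convex (compare [11]). Power and logarithmic utilities are DARA and satisfy Assumption 2.1.

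Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$f(s)=F(vs),\qquad f(-\infty)=0,\qquad z=\Phi^{-1}(1-\varepsilon),\qquad A=\{Z<-z\}.$$
We often use Chebyshev's inequality, by which two nondecreasing functions of $Z$ have nonnegative covariance. In particular, $E[Y]\ge E_{\mathbb Q}[Y]$ when $Y$ is nondecreasing in $Z$.

## 3. Variance of the optimal wealth under VaR-ES constraints

We first write the solutions of [4, 6] as a single formula. We include a proof because we also need the cases in which a constraint is slack.

**Lemma 3.1.** *Let $b\in[-\infty,\infty)$ be the smallest number such that*
$$G(b):=E_{\mathbb Q}[(L_1-f(Z+b))^+1_A]\le\delta,$$
*and define the floor $K=L_21_{A^c}+\min\{L_1,f(Z+b)\}1_A$. Then (2.1) is solved by*
$$X^*=\max\{f(Z+a),K\},\tag{3.1}$$
*where $a$ is determined by $E_{\mathbb Q}[X^*]=x$. Every solution has the law of $X^*$.*

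*Proof.* The function $G$ is continuous and decreases strictly to zero. The cost of (3.1) is continuous and strictly increasing in $a$, with limits $E_{\mathbb Q}[K]<x$ and $\infty$. Hence $a$ and $b$ are well defined.

Put $\bar b=\max\{a,b\}$. The shortfall of $X^*$ is $G(\bar b)\le\delta$, with equality if $\bar b>a$, so $X^*$ is feasible. With $y_s=e^{-vs+v^2/2}$, we have $U'(f(Z+s))=y_s\xi$. The function
$$C(w)=y_aw+(y_a-y_{\bar b})(L_1-w)^+$$
is convex and increasing, and $X^*$ is the unique pointwise maximizer of $U(w)-\xi C(w)$ over $w\ge L_21_{A^c}$.

Let $X$ be feasible, and let $\tilde X$ be the nondecreasing function of $Z$ with the same law. Then $\tilde X\ge L_21_{A^c}$ a.s. The Hardy–Littlewood rearrangement inequality and feasibility give
$$E_{\mathbb Q}[C(\tilde X)]\le E_{\mathbb Q}[C(X)]\le E_{\mathbb Q}[C(X^*)].$$
Therefore $E[U(X)]=E[U(\tilde X)]\le E[U(X^*)]$, with equality only if $\tilde X=X^*$. □

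We attach the subscripts $J,E,V,0$ to $a,b,G,K$ to distinguish the four problems.

**Lemma 3.2.** *Let $Y,Y',\Delta$ be square integrable, with $Y'$ and $\Delta$ nondecreasing in $Z$ and $E_{\mathbb Q}[Y']=x$. If $Y-Y'\le\Delta$, with equality on $\{Y'>x\}$, then $\operatorname{Var}Y'\le\operatorname{Var}Y$.*

*Proof.* Let $\zeta=\Delta-(Y-Y')\ge0$. Since $E[Y']\ge x$ and $\zeta$ vanishes on $\{Y'>x\}$, we have $\operatorname{Cov}(\zeta,Y')\le0$. Also $\operatorname{Cov}(\Delta,Y')\ge0$. Hence
$$\operatorname{Var}Y-\operatorname{Var}Y'=\operatorname{Var}(Y-Y')+2\operatorname{Cov}(\Delta-\zeta,Y')\ge0.\qquad\square$$

**Theorem 3.3.**

*(i) If $U$ is DARA, then*
$$\operatorname{Var}X_J\le\operatorname{Var}X_V\le\operatorname{Var}X_0,\qquad \operatorname{Var}X_E\le\operatorname{Var}X_0,$$
*and $\operatorname{Var}X_J$ and $\operatorname{Var}X_E$ are nondecreasing in $\delta$.*

*(ii) If $U$ is DARA and either $X_E=X_0$ or $\mathbb P(X_E<L_1)\le\varepsilon$, then $\operatorname{Var}X_J\le\operatorname{Var}X_E$.*

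*(iii) If $U$ is not DARA, there are $v$ and $x$ such that, for all sufficiently small $L_2$, every optimum (3.1) other than $X_0$ has a larger variance than $X_0$.*

*Proof.* (i) Let $Y,Y'$ be of the form (3.1), with floors $K\le K'\le x$ and shifts $a,a'$. The budget equation gives $a'\le a$. By convexity, $\Delta=f(Z+a)-f(Z+a')$ is nondecreasing in $Z$, and Lemma 3.2 applies. So raising the floor cannot raise the variance. Now $0=K_0\le K_V\le K_J$ and $K_0\le K_E$, and the floors rise as $\delta$ falls.

(ii) The case $X_E=X_0$ follows from (i). Otherwise $a_E<b_E$, and the event $\{X_E<L_1\}=\{f(Z+b_E)<L_1\}$ is contained in $A$. Thus $G_J(b_E)=G_E(b_E)=\delta$. This gives $b_J=b_E$, and hence $K_E\le K_J$.

(iii) Choose $u_1<u_2$ with $F'(u_1)>F'(u_2)$. As $v\to0$,
$$\operatorname{Var}F(u+vZ)=v^2F'(u)^2+o(v^2).$$
The region $|vZ|>1$ is negligible here, because on it the density of $vZ$ is uniformly $o(v^2)$ times that of $Z$. We can therefore fix $v$ so that $V(a)=\operatorname{Var}f(Z+a)$ fails to be nondecreasing.

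The functions $V$ and $B(a)=E_{\mathbb Q}[f(Z+a)]$ are smooth, being built from Gaussian convolutions, and $B'>0$. Choose $a_0$ with $V'(a_0)<0$ and set $x=B(a_0)$.

Write an optimum other than $X_0$ as $X=f(Z+a)+\zeta$ with $0\le\zeta\le L_2$. Then
$$q:=E_{\mathbb Q}[\zeta]=B(a_0)-B(a)\in(0,L_2].$$
As $L_2\to0$, we have $a\to a_0$, and $\xi\to\infty$ uniformly on $\{\zeta>0\}\subset\{f(Z+a)<L_2\}$. Hence $E[\zeta]=o(q)$, uniformly in $L_1,\delta,\varepsilon$, and
$$\operatorname{Var}X\ge V(a)-2E[\zeta]E[f(Z+a)]=V(a_0)+\frac{|V'(a_0)|}{B'(a_0)}q+o(q)>V(a_0).\qquad\square$$

It remains to compare $X_J$ with $X_E$ when (ii) does not apply. Let $0<\varepsilon<1/2$ and let $W$ be standard normal. For $i=0,1,2$, define
$$\psi_i(t)=E[(W-t)^i1_{\{W>t\}}],\qquad M_i(c)=E[(c+W)^i1_{\{W>z\}}].$$
Explicitly,
$$\psi_0=1-\Phi,\qquad \psi_1(t)=\varphi(t)-t\psi_0(t),\qquad \psi_2(t)=\psi_0(t)-t\psi_1(t),$$
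$$M_1(c)=\varepsilon c+\varphi(z),\qquad M_2(c)=\varepsilon(1+c^2)+(2c+z)\varphi(z).$$
The strictly decreasing function $\psi_1-M_1$ is positive at $0$ and negative at $z$. Let $\beta_*\in(0,z)$ be its root, and set
$$\kappa(\varepsilon)=\frac12+\frac{M_2(\beta_*)}{2\psi_2(\beta_*)}.\tag{3.2}$$
The crossing criterion recalled in the appendix gives $\kappa(\varepsilon)\ge1$.

**Theorem 3.4.** *Let $U$ be any DARA utility satisfying Assumption 2.1, and let $0<\varepsilon<1/2$. Define*
$$\kappa_U(\varepsilon)=\sup\left\{\frac{\operatorname{Var}X_J}{\operatorname{Var}X_E}:\ v>0,\ \delta>0,\ 0<L_1<L_2\le x\right\}.$$
*Then $\kappa(\varepsilon)\le\kappa_U(\varepsilon)\le2\kappa(\varepsilon)$, and*
$$\kappa_U(\varepsilon)=\kappa(\varepsilon)\qquad\text{for }\varepsilon\le0.01.\tag{3.3}$$
*Moreover, as $\varepsilon\to0$,*
$$\kappa(\varepsilon)=\ln\frac1\varepsilon-\frac54\ln\ln\frac1\varepsilon+O(1).\tag{3.4}$$

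*Proof.* **Step 1. The lower bound.** Fix $x>0$, and put $u_0=F^{-1}(x)$ and $g=F'(u_0)$. Fix $c\in(-z,\beta_*)$, and let $\beta>\beta_*$ solve $\psi_1(\beta)=M_1(c)$. For small $v$, choose
$$L_2=x,\qquad L_1=x-v^2,\qquad \delta=gvM_1(c).\tag{3.5}$$
After translating $a$ and $b$, we may take $f(s)=F(u_0+vs)$. For $v\le1$, convexity gives
$$gs\le\frac{f(s)-x}{v}\le F(u_0+s)-x.$$
By dominated convergence, $(f(Z+a)-x)/(gv)\to Z+a$ in $L^2$ as $v\to0$, locally uniformly in $a$. Also $\xi\to1$ in $L^2$.

Consequently,
$$\frac{G_J(b)}{gv}\to E[(-Z-b)^+1_A],\qquad \frac{G_E(b)}{gv}\to\psi_1(b).$$
Both limits are strictly decreasing in $b$, so $b_J\to-c$ and $b_E\to\beta$. The rescaled budget equations tend to
$$E[\max\{Z+a,(Z-c)1_A\}]=0,\qquad E[\max\{Z+a,\min\{0,Z+\beta\}\}]=0.$$
Both left sides are strictly increasing in $a$ and vanish at $a=-\beta$. Hence $a_J,a_E\to-\beta$ and, in $L^2$,
$$\frac{X_J-x}{gv}\to(Z-\beta)^+-(c-Z)1_A,\qquad \frac{X_E-x}{gv}\to(Z-\beta)^+-(-Z-\beta)^+.\tag{3.6}$$
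Both limits have mean zero. The variance ratio thus tends to
$$\frac{\psi_2(\beta)+M_2(c)}{2\psi_2(\beta)}.$$
Letting $c\uparrow\beta_*$ gives $\kappa_U\ge\kappa$.

**Step 2. Reduction of the upper bound to three variables with equal means.** Now let the parameters be arbitrary. If $b_J<a_J$, lower $\delta$ to $G_J(a_J)$. This leaves $X_J$ unchanged and does not increase $\operatorname{Var}X_E$. So we may assume $a_J\le b_J$ and $G_J(b_J)=\delta$.

By Theorem 3.3(ii), we may also assume $a_E<b_E$ and $f(b_E-z)<L_1$. Since $G_J\le G_E$, we have $b_J\le b_E$. Define
$$P_E=(f(Z+a_E)-L_1)^+,\qquad P_J=(f(Z+a_J)-L_2)^+,$$
$$N_E=(L_1-f(Z+b_E))^+,\qquad N_J=(L_1-f(Z+b_J))1_A.$$
Then $X_E=L_1+P_E-N_E$, $P_EN_E=P_EN_J=0$ and $E_{\mathbb Q}[N_E]=E_{\mathbb Q}[N_J]=\delta$.

The payoff $\hat X=L_1+P_E-N_J$ costs $x$ and equals $X_J$ on $A$. On $A^c$,
$$\hat X=\max\{f(Z+a_E),L_1\},\qquad X_J=\max\{f(Z+a_J),L_2\}.$$
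Hence $a_J\le a_E$. Lemma 3.2 with $\Delta=f(Z+a_E)-f(Z+a_J)$ yields $\operatorname{Var}X_J\le\operatorname{Var}\hat X$.

Put $n=E[N_J]$, $n_E=E[N_E]$ and $p=E[P_E]$. We claim that
$$0<n\le n_E\le\delta\le E_{\mathbb Q}[P_J]\le E[P_J]\le p.\tag{3.7}$$
The difference $N_J-N_E$ has $\mathbb Q$-mean zero, is nonnegative on $A$ and is nonpositive on $A^c$. Since $1/\xi$ increases in $Z$, this gives $n\le n_E$. Next,
$$E_{\mathbb Q}[P_J]=x-L_2+E_{\mathbb Q}[(L_2-X_J)^+]\ge\delta.$$
The remaining inequalities follow from Chebyshev's inequality and $P_J\le P_E$.

By (3.7), there are $a\le a_J$ and $b\ge b_E$ such that
$$P=(f(Z+a)-L_2)^+,\qquad N=(L_1-f(Z+b))^+$$
both have mean $n$. Clearly $N\le N_E$. By convexity, $P_E-P$ is nondecreasing in $Z$, so $\operatorname{Var}P_E\ge\operatorname{Var}P=E[P^2]-n^2$. Furthermore,
$$\begin{aligned}\operatorname{Var}X_E&=\operatorname{Var}P_E+E[N_E^2]+n_E(2p-n_E),\\ \operatorname{Var}\hat X&=\operatorname{Var}P_E+E[N_J^2]+n(2p-n).\end{aligned}\tag{3.8}$$
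Since $n^2\le n(2p-n)\le n_E(2p-n_E)$, we obtain
$$\operatorname{Var}X_E\ge E[P^2]+E[N^2],\qquad \operatorname{Var}X_J-\operatorname{Var}X_E\le E[N_J^2]-E[N^2].$$
Therefore
$$\frac{\operatorname{Var}X_J}{\operatorname{Var}X_E}\le\max\left\{1,\frac{E[P^2]+E[N_J^2]}{E[P^2]+E[N^2]}\right\}.\tag{3.9}$$

**Step 3. The upper bound.** Let $t_i=f^{-1}(L_i)$ and $g_1=f'(t_1)$. For $s\ge0$, put
$$h(s)=\frac{L_1-f(t_1-s)}{g_1},\qquad k(s)=\frac{f(t_2+s)-L_2}{g_1}.$$
Then $h$ is concave and strictly increasing, $k$ is convex, $h(0)=k(0)=0$, and $h(s)\le s\le k(s)$. With $\beta=t_2-a$, $t=b-t_1$ and $c=t_1-b_J$,
$$P=g_1k((Z-\beta)^+),\qquad N=g_1h((-Z-t)^+),\qquad N_J=g_1h(c-Z)1_A.$$
We have $c>-z$ because $f(b_J-z)<L_1$, and $c\le\beta$ because $a\le a_J\le b_J$. Proposition A.1 now bounds (3.9) by $2\kappa$, and by $\kappa$ when $\varepsilon\le0.01$.

**Step 4. The expansion.** Let $\ell=\ln(1/\varepsilon)$. We use the standard normal tail expansions
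$$z^2=2\ell-\ln\ell+O(1),\qquad \psi_1(t)\sim\frac{\varphi(t)}{t^2},\qquad \frac{\psi_1(t)}{\psi_2(t)}=\frac t2+O(1/t).$$
Since $\varphi(z)\le M_1(\beta_*)\le2\varphi(z)$, we get $\beta_*^2+4\ln\beta_*=z^2+O(1)$. Thus
$$\beta_*^2=2\ell-3\ln\ell+O(1),\qquad \beta_*z=2\ell-2\ln\ell+O(1).$$
Finally, $M_2(\beta_*)/M_1(\beta_*)=\beta_*+z+O(1/z)$. Hence $\kappa=\beta_*(\beta_*+z)/4+O(1)$, which is (3.4). □

For small $v$ in (3.5), $X_0$ violates both constraints and $X_J$ meets both with equality. The examples therefore satisfy Assumption 3.2 of [6]. Although they use a small $v$, the reversal itself occurs in every market.

**Proposition 3.5.** *For every $U$ satisfying Assumption 2.1 and all $v,x>0$, there are $L_1<L_2=x$, $\delta$ and $\varepsilon$ such that $\operatorname{Var}X_J>\operatorname{Var}X_E$.*

*Proof.* Formula (3.1) also makes sense for $L_1=L_2=x$. Its parameters solve continuous, strictly monotone equations, so by continuity in $L_1$ it suffices to treat this case.

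Put $W=-Z$ and $h(s)=x-f(f^{-1}(x)-s)$. Choose
$$N_J=h(1+W-z)1_{\{W>z\}},\qquad \delta=E_{\mathbb Q}[N_J],$$
and let $z\to\infty$. Define $N_E=h((W-t)^+)$ and $P=(f(Z+a)-x)^+$ by requiring their $\mathbb Q$-means to be $\delta$. Then $t\le z$, $a\to-\infty$ and $E[P]\to0$. For large $z$, we have $X_J=x+P-N_J$ and $X_E=x+P-N_E$.

For each $u>0$, $\mathbb Q(W>z-u)/\mathbb Q(W>z)\to\infty$. Since $\delta\le x\mathbb Q(W>z)$, this forces $z-t\to0$. As $\mathbb Q(W>z)\sim\varepsilon e^{vz-v^2/2}$, we get
$$E[N_E]\le\delta e^{-vt+v^2/2}=O(\varepsilon).$$
For each $u>0$ and large $z$,
$$E[N_E^2]\le h(2u)E[N_E]+x^2\mathbb P(W>z+u),$$
so $E[N_E^2]=o(\varepsilon)$. On the other hand, $E[N_J^2]\ge h(1)^2\varepsilon$ and $E[N_J]\le x\varepsilon$. The identities (3.8) give
$$\operatorname{Var}X_J-\operatorname{Var}X_E\ge h(1)^2\varepsilon-o(\varepsilon)>0.\qquad\square$$

**Remark 3.6.** No finite bound holds in Theorem 3.4 without $L_2\le x$. Fix $L_1<x<L_2$ with $\varepsilon L_1+(1-\varepsilon)L_2<x$, and let $v\to0$. Eventually $E_{\mathbb Q}[K]<x$, so Lemma 3.1 still applies. We have $\operatorname{Var}X_E\le\operatorname{Var}X_0\to0$. However, $\mathbb P(X_J\ge L_2)\ge1-\varepsilon$ and $|E[X_J]-x|^2\le\operatorname{Var}\xi\cdot\operatorname{Var}X_J$, so $\operatorname{Var}X_J$ stays away from zero.

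## 4. Numerical studies

Table 1 gives rounded values of (3.2).

**Table 1.** The constant $\kappa(\varepsilon)$ and its relation to the worst-case variance ratio.

| $\varepsilon$ | 0.1 | 0.05 | 0.01 | 0.005 | 0.001 |
|---|---|---|---|---|---|
| $\beta_*$ | 0.434 | 0.716 | 1.358 | 1.613 | 2.157 |
| $\kappa(\varepsilon)$ | 1.55 | 1.93 | 2.99 | 3.50 | 4.74 |
| status | lower bound | lower bound | exact | exact | exact |

For example, adding a 99.5% VaR constraint to an ES constraint can multiply the variance by about 3.5, and by no more under the assumptions of Theorem 3.4. The limits (3.6) show why. Both managers buy the same gains and use the same shortfall allowance. The ES manager spreads the allowance over many shallow losses. The VaR constraint confines it to an event of probability $\varepsilon$, on which the losses become deep.

The example in [6] has $U(w)=w^{0.3}$, $L_2=20$ and $x\approx22.14$, so Theorem 3.3(i) applies. It confirms the conclusion of [6] that the joint constraint is no more volatile than VaR alone. It also shows that the standard deviations listed in Table 1 of [6], namely $72.55$ for the joint constraint and $71.50$ for VaR, cannot both be accurate.

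## 5. Conclusions

We examined whether a joint VaR-ES constraint stabilizes terminal wealth when its protection levels can be met without risk. For DARA utilities, it always does at least as well as VaR alone. Relative to ES alone, it can multiply the variance by a factor arbitrarily close to $\kappa(\varepsilon)\sim\ln(1/\varepsilon)$, and for $\varepsilon\le0.01$ this is the exact worst case. We have not determined the exact constant for $\varepsilon>0.01$ or for a fixed market price of risk.

## A. Appendix

Throughout, $W$ is standard normal, $0<\varepsilon<1/2$, $\kappa=\kappa(\varepsilon)$ and $\lambda=2\kappa-1=M_2(\beta_*)/\psi_2(\beta_*)$.

**Proposition A.1.** *On $[0,\infty)$, let $h$ be concave and strictly increasing and let $k$ be convex, with $h(0)=k(0)=0$ and $h(s)\le s\le k(s)$. Let $-z<c\le\beta$ and $t\in\mathbb R$. Suppose that*
$$P=k((W-\beta)^+),\qquad N=h((W-t)^+),\qquad J=h(c+W)1_{\{W>z\}}$$
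*have the same mean $n$. Then $E[J^2]\le\lambda E[P^2]$. If $\varepsilon\le0.01$, then*
$$E[J^2]\le(\kappa-1)E[P^2]+\kappa E[N^2].\tag{A.1}$$

We first collect the tools for the proof.

**The crossing criterion** [12]. Let $Y_1,Y_2$ be nondecreasing functions of $W$ with equal means. Suppose that $Y_2-Y_1$ is nonpositive to the left of some point and nonnegative to its right. Then $E[\phi(Y_1)]\le E[\phi(Y_2)]$ for every convex $\phi$.

**Normal overshoots.** Let $S_t$ have the law of $W-t$ given $W>t$. Put
$$\eta=\frac{\psi_1}{\psi_0},\qquad \rho=\frac{\psi_2}{\psi_1},\qquad \mu=\frac{\varphi}{\psi_0},\qquad \chi=\frac\rho\eta-1.$$
Then
$$E[S_t]=\eta(t),\qquad \operatorname{Var}S_t=\chi(t)\eta(t)^2,\qquad \mu(t)=t+\eta(t),\qquad \frac1{\eta(t)}=t+\rho(t).$$
Tail integrals of log-concave functions are log-concave [13]. Applied to the $\psi_i$, this shows that $\eta$ and $\rho$ decrease and that $\chi\le1$. Sampford [14] proved that $0<\mu'<1$ and $\mu''>0$. In particular, $\operatorname{Var}S_t=1-\mu'(t)$ decreases.

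The function $\chi$ increases. Indeed, for $t<t'$, the log-ratio of the density of $S_{t'}/\eta(t')$ to that of $S_t/\eta(t)$ is a strictly convex quadratic. The two laws have the same mass and mean, so the difference of the densities has signs $+,-,+$. The first law therefore has the larger second moment.

Define $R$ on $(0,\infty)$ by $R(\psi_1(t))=\psi_2(t)/\psi_1(t)^2$. Since $\psi_1'=-\psi_0$ and $\psi_2'=-2\psi_1$, at $u=\psi_1(t)$ we have
$$R(u)=\frac{1+\chi(t)}{\psi_0(t)},\qquad \frac{d\ln R}{d\ln u}=-\frac{2\chi(t)}{1+\chi(t)}\in[-1,0).\tag{A.2}$$

**Numerical bounds.** To five decimals, $(\psi_0,\psi_1,\psi_2)$ equals $(0.10565,0.05059,0.04242)$ at $1.25$ and $(0.08851,0.04090,0.03330)$ at $1.35$. By monotonicity,
$$\eta(t)\le0.48,\qquad \rho(t)\le1,\qquad \chi(t)\ge0.75\qquad\text{for }t\ge1.25.\tag{A.3}$$
Put $m_*=M_1(\beta_*)=\psi_1(\beta_*)$, $d_*=m_*/\varepsilon=\beta_*+\mu(z)$ and $\theta=(\kappa-1)/\lambda$.

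For $\varepsilon\le0.01$, we have $\mu(z)\ge2.66$, $\eta(z)\le0.34$ and $M_1(1.35)\le0.0402<\psi_1(1.35)$. Hence, in this range,
$$\beta_*>1.35,\quad m_*<0.041,\quad d_*>4,\quad \lambda\ge\frac{d_*}{\rho(\beta_*)}>4.9,\quad 0.39<\theta<\frac12.\tag{A.4}$$

Let $D$ have the law of $c+W$ given $W>z$, and put $d=E[D]=M_1(c)/\varepsilon$.

**Lemma A.2.** *Suppose that $\varepsilon\le0.01$, $d>2.4$, $1.25\le t\le z$ and $\psi_1(t)\le\varepsilon d$. Write $S=S_t$. For every convex nondecreasing $j$ on $[0,\infty)$ with $j(0)=0$ and at most linear growth,*
$$E[j(D)]\ge(d-\eta(t))\frac{\operatorname{Cov}(j(S),S)}{\operatorname{Var}S}.$$

*Proof.* It suffices to treat $j(s)=(s-u)^+$ with $u\ge0$. Write $\eta=\eta(t)$, and let $p_D,p_S$ be the densities of $D,S$. We must show that
$$\Gamma(u):=\int_0^\infty(s-u)^+\gamma(s)\,ds\ge0,\qquad \gamma(s)=p_D(s)-\frac{(d-\eta)(s-\eta)}{\operatorname{Var}S}p_S(s).$$
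The support of $D$ starts at $s_0=c+z=d-\eta(z)>2$, and $d-\eta\le s_0$.

We first show that $c+t\ge1/2$. Otherwise, $z-t>u_1:=s_0-1/2>3/2$, and
$$\frac{\psi_0(t)}\varepsilon=\exp\int_t^z\mu(s)\,ds\ge e^{tu_1}e^{u_1^2/2}>(1+t)(1+u_1).$$
This contradicts $\psi_0(t)/\varepsilon\le d/\eta\le(1+u_1)(1+t)$.

On $[s_0,\infty)$, the function $s\,p_S(s)/p_D(s)$ is proportional to $se^{-(c+t)s}$, so it decreases. Also $p_D(s_0)=\mu(z)\ge\mu(t)$ and $p_S(s_0)=\mu(t)e^{-s_0t-s_0^2/2}$. For $s\ge s_0$, (A.3) therefore gives
$$\frac{(d-\eta)(s-\eta)p_S(s)}{p_D(s)\operatorname{Var}S}\le\frac{s_0^2(1+t)^2e^{-s_0t-s_0^2/2}}{0.75}\le\frac{4(2.25)^2e^{-4.5}}{0.75}<1.$$
Thus $\gamma\ge0$ on $[s_0,\infty)$, and $\Gamma\ge0$ there.

For $u\le\eta$, we have $E[(D-u)^+]\ge d-\eta$ and $\operatorname{Cov}((S-u)^+,S)\le\operatorname{Var}S$, so $\Gamma(u)\ge0$. On $(\eta,s_0)$, we have $\Gamma''=\gamma\le0$. Since $\Gamma$ is nonnegative at both endpoints, it is nonnegative there too. □

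*Proof of Proposition A.1.* Let $r_P,r_N,r_J$ be the second moments of $P,N,J$ divided by $n^2$. Put
$$m=M_1(c)=\varepsilon d,\qquad \sigma=n/m\le1,\qquad \bar m=\min\{m,m_*\}.$$
Define $t_0$ by $\psi_1(t_0)=m$. Since $m>M_1(-z)=\psi_1(z)$, we have $t_0<z$.

*The bound on $r_J$.* Since $h(s)/s$ is nonincreasing, the crossing criterion applies to $J$ and $\sigma(c+W)1_{\{W>z\}}$. It gives
$$r_J\le\tilde R(m):=\frac{M_2(c)}{M_1(c)^2}=\frac{1+\chi_D}{\varepsilon},\qquad \chi_D=\frac{\operatorname{Var}S_z}{d^2}.$$
We have $d\ln\tilde R/d\ln m=-2\chi_D/(1+\chi_D)$. Moreover, $\chi_D\le\chi(t_0)$, because $\operatorname{Var}S_z\le\operatorname{Var}S_{t_0}$ and $d\ge m/\psi_0(t_0)=\eta(t_0)$. By (A.2), $\tilde R$ decreases and $\tilde R/R$ is nondecreasing. As $\tilde R(m_*)=\lambda R(m_*)$,
$$r_J\le\tilde R(m)\le\lambda R(\bar m).\tag{A.5}$$

*The bound on $r_P$.* Since $k(s)/s$ is nondecreasing, comparison with a multiple of $(W-\beta)^+$ gives $r_P\ge R(\psi_1(\beta))$. We have $\psi_1(\beta)\le n\le m$. If $m>m_*$, then $\beta\ge c>\beta_*$, so $\psi_1(\beta)<m_*$. Hence
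$$w:=\frac{\bar m}{\psi_1(\beta)}\ge1,\qquad r_P\ge R(\bar m/w)\ge R(\bar m).$$
Together with (A.5), this proves the first assertion.

From now on, let $\varepsilon\le0.01$. Inequality (A.1) is equivalent to
$$r_J/\lambda\le\theta r_P+(1-\theta)r_N.\tag{A.6}$$
By (A.2)–(A.4), $d\ln R/d\ln u\le-0.85$ on $(0,m_*]$. If $c>\beta_*$, then
$$\ln\frac m{m_*}\le\frac{c-\beta_*}{d_*},\qquad \ln w\ge\int_{\beta_*}^c\frac{ds}{\eta(s)}\ge\frac{c-\beta_*}{0.48}.$$
If $c\le\beta_*$, then $m=\bar m$. In both cases,
$$r_P\ge w^{0.85}R(\bar m),\qquad m\le w^{0.12}\bar m,\qquad n\ge\bar m/w.\tag{A.7}$$

*A first bound on $r_N$.* The variables $(W-t_0)^+$ and $(c+W)1_{\{W>z\}}$ have equal means and cross once, at $z$. Since $h$ is concave, $E[h((W-t_0)^+)]\ge n$, so $t\ge t_0$. Also $t\le z$, since otherwise $E[N]<E[J]$. By the Cauchy–Schwarz inequality and (A.2),
$$r_N\ge1/\psi_0(t_0)\ge R(m)/2.\tag{A.8}$$

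We now prove (A.6) in three cases.

**Case I.** Suppose that $m\le0.6m_*$. Since $\tilde R/R$ is nondecreasing and $\operatorname{Var}S_z\le0.34^2$,
$$\frac{r_J}{\lambda R(m)}\le\frac{\tilde R(0.6m_*)}{\lambda R(0.6m_*)}\le0.6^{0.85}\left(1+\frac{0.34^2}{2.4^2}\right)<0.67.$$
By (A.7) and (A.8), the right side of (A.6) is at least $(1+\theta)R(m)/2>0.69R(m)$.

**Case II.** Suppose that $w\ge3.5$. Since $0.39\cdot3.5^{0.85}>1$, we have $\theta r_P\ge R(\bar m)\ge r_J/\lambda$.

**Case III.** Suppose that $m>0.6m_*$ and $w<3.5$. Then $d>2.4$ and
$$m<0.041\cdot3.5^{0.12}<\psi_1(1.25).$$
So $t\ge t_0>1.25$, and Lemma A.2 applies.

Let $\alpha+\tau S$ be the least-squares regression of $h(S)$ on $S=S_t$, so that $0<\tau\le1$. Taking $j(s)=s-h(s)$ in Lemma A.2 gives
$$d(1-\sigma)\ge(d-\eta(t))(1-\tau).$$
Since $\eta(t)/d\le0.2$, it follows that $\tau\ge1.25\sigma-0.25$. By (A.7),
$$\frac{\bar m\tau}{n}\ge1.25w^{-0.12}-0.25w\ge1-0.4(w-1).\tag{A.9}$$

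We next check that $\alpha\ge0$. With $\sigma'=E[h(S)]/E[S]$, the centered variable $h(S)-\sigma'S$ is first nonnegative and then nonpositive as $S$ increases. Its covariance with $S$ is thus nonpositive. This gives $\tau\le\sigma'$, and so $\alpha=(\sigma'-\tau)E[S]\ge0$.

The variable $\tilde N=(\alpha+\tau(W-t))1_{\{W>t\}}$ has mean $n$, and $E[\tilde N^2]\le E[N^2]$ because it is an orthogonal projection of $N$. Define $t'$ by $\psi_1(t')=n/\tau$. Since $\alpha\ge0$, we have $t'\le t$. The difference $\tilde N-\tau(W-t')^+$ has mean zero, is nonpositive on $\{W\le t\}$ and is constant on $\{W>t\}$. The crossing criterion, (A.2) and (A.9) now give
$$r_N\ge R(n/\tau)\ge R(\bar m)\min\{1,\bar m\tau/n\}\ge R(\bar m)\big(1-0.4(w-1)\big).$$
Consequently,
$$\frac{\theta r_P+(1-\theta)r_N}{R(\bar m)}\ge\theta w^{0.85}+(1-\theta)\big(1-0.4(w-1)\big).$$
The right side is concave in $w$, equals $1$ at $w=1$ and exceeds $1$ at $w=3.5$. It is therefore at least $1$ on $[1,3.5]$, and (A.6) follows from (A.5). □

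## Use of AI tools declaration

This article, including its proofs, was produced by an AI system.
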